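# Counting Subspaces with a Common Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Families of subspaces in which every pair has the same smallest principal angle generalize equiangular lines. For $k$-dimensional subspaces of $\mathbb R^n$ with $k$ fixed, the largest size of such a family was known to lie between the orders $n^2$ and $n^{2k}$. Balla and Sudakov asked for constructions of order $n^{2k}$. We show that none exists for any $k\ge2$: the size is always $O(n^{2k-1/2})$. We also construct families of size $\Omega(n^k)$. Both results use the fact that a principal vector pair spans a plane on which two subspaces collapse to two lines.

## 1 Introduction

The smallest principal angle is a standard measure of separation between subspaces. It serves as a packing distance on Grassmannians [7] and as the margin between classes in union-of-subspaces models [1]. Let $N(k,n)$ be the largest number of $k$-dimensional subspaces of $\mathbb R^n$ for which this angle takes one positive value on all pairs. The case $k=1$ is the equiangular lines problem, where $N(1,n)=\Theta(n^2)$ [5].

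Blokhuis [3] proved $N(2,n)=O(n^4)$. Balla and Sudakov [2] proved $N(k,n)=O(n^{2k})$, and Wang and Ye [4] refined this bound without changing its order. These bounds also hold for the largest principal angle, where the order $n^{2k}$ is attained. Balla and Sudakov therefore asked for matching constructions for the smallest angle [2, Section 4]. The best lower bound we know of is $\Omega(n^2)$, obtained by tensoring equiangular lines with $\mathbb R^k$ [5, 6].

In this paper we prove that for every fixed $k\ge2$,
$$\Omega(n^k)\le N(k,n)\le O(n^{2k-1/2}).$$
The upper bound answers the question negatively in every dimension $k\ge 2$. The lower bound improves the known exponent for every $k\ge3$. We start from the observation of Arpit, Nwogu and Govindaraju [1] that two subspaces collapse to two lines on the plane of a principal pair. For the lower bound, we prescribe this plane for every pair of subspaces at once. For the upper bound, we show that it forces large inner products more often than a very large family can allow.

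## 2 Preliminaries

For a subspace $U_x$, let $B_x$ be an $n\times k$ matrix whose columns form an orthonormal basis, and put $P_x=B_xB_x^T$. The operator norm is $\|\cdot\|$.

**Definition 1 (Margin).** The margin of $U_x$ and $U_y$ is $\gamma(U_x,U_y)=\|B_x^TB_y\|$, the cosine of their smallest principal angle. A family is *equiangular* if all its pairs have the same margin $\gamma<1$.

Unit vectors $u\in U$, $v\in V$ form a *principal pair* if $u\perp V\ominus v$ and $v\perp U\ominus u$. A pair attaining the margin has this property. Projection onto their span sends $U$ to $\mathbb Ru$ and $V$ to $\mathbb Rv$. This is [1, Theorem 1], and it goes back to Jordan [8]. The plane of a principal pair thus splits off orthogonally, so
$$\gamma(U,V)=\max\{|\langle u,v\rangle|,\ \gamma(U\ominus u,V\ominus v)\}.\tag{1}$$

The cumulants of a bounded random variable $X$ are defined by $\psi(t)=\log\mathbb Ee^{tX}=\sum\kappa_rt^r/r!$. Comparing coefficients in $\mathbb EXe^{tX}=\psi'(t)\mathbb Ee^{tX}$ gives, for every polynomial $f$,
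$$\mathbb E[Xf(X)]=\sum_{l\ge0}\frac{\kappa_{l+1}}{l!}\,\mathbb Ef^{(l)}(X).\tag{2}$$

For a bounded random $k\times k$ matrix $M$, define an operator on $(\mathbb R^k)^{\otimes r}$ by
$$K_r=\sum_\pi\mu(\pi)\bigotimes_{A\in\pi}\mathbb EM^{\otimes A},\qquad \mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!,$$
where $\pi$ ranges over the partitions of $\{1,\dots,r\}$. The $r$-th cumulant of $u^TMv$ is $\kappa_r(u,v)=\langle u^{\otimes r},K_rv^{\otimes r}\rangle$.

## 3 Proposed Approach

We first construct large families, starting from subspaces that meet pairwise in lines.

**Theorem 1.** *Let $k,q\ge2$ and $\eta=1/(128(k+1)^2q^2)$. For every $\gamma\in[1/(1+\eta),1)$ there are $q^k$ subspaces of dimension $k$ in $\mathbb R^{k(k+1)q}$ with common margin $\gamma$. Hence*
$$N(k,n)\ge\left\lfloor\frac n{k(k+1)}\right\rfloor^k.$$

*Proof.* For $a\in\{0,\dots,q-1\}^k$ put $a_0=0$, and let $x_a\in\mathbb R^{k+1}$ be the unit vector along $(e^{a_0/q},\dots,e^{a_k/q})$. Let
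$$Z_a=x_a\wedge\mathbb R^{k+1}\subset\Lambda^2\mathbb R^{k+1}.$$
This space has dimension $k$. We use the orthonormal coordinates $(x\wedge w)_{ij}=x_iw_j-x_jw_i$ for $i<j$.

Adjoin to $\Lambda^2\mathbb R^{k+1}$ new orthonormal vectors $f_{ij,d}$ for $i<j$ and integers $|d|<q$. The total dimension is $k(k+1)q$. Define isometries
$$L_az=\sqrt\gamma\,z+\sqrt{1-\gamma}\sum_{i<j}z_{ij}\,f_{ij,\,a_i-a_j},$$
and set $U_a=L_aZ_a$.

Fix $a\ne b$, and let $S$ be the set of pairs $i<j$ with $a_i-a_j=b_i-b_j$. Then
$$\langle L_az,L_bz'\rangle=\gamma\langle z,z'\rangle+(1-\gamma)\sum_{ij\in S}z_{ij}z'_{ij}.\tag{3}$$
Let $\phi$ be the acute angle between $x_a$ and $x_b$. A coordinate $0i$ with $a_i\ne b_i$ shows that $\sin\phi=|x_a\wedge x_b|\ge1/(8(k+1)q)$. Hence $1-\cos\phi\ge\eta$.

The unit vector $z^*=x_a\wedge x_b/\sin\phi$ lies in $Z_a\cap Z_b$. Its coordinates in $S$ vanish, because $a_i+b_j=a_j+b_i$ there. By (3), $(L_az^*,L_bz^*)$ is a principal pair with inner product exactly $\gamma$.

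Vectors of $Z_a\ominus z^*$ and $Z_b\ominus z^*$ have the forms $x_a\wedge w$ and $x_b\wedge w'$, with $w,w'\perp x_a,x_b$. Their inner product is $\cos\phi\,\langle w,w'\rangle$. By (3), the margin between the images of these two complements is at most
$$\gamma(1-\eta)+(1-\gamma)\le\gamma.$$
Equation (1) now gives $\gamma(U_a,U_b)=\gamma$. $\square$

Geometrically, the lift opens each intersection line into a principal plane with the same angle. For $k=2$, the $Z_a$ can be viewed as the planes $x_a^\perp$ in $\mathbb R^3$, which meet along the cross products $x_a\times x_b$. Two lifted planes share a new coordinate only when the corresponding entry of the cross product is zero. Sharing therefore leaves the principal pair unchanged.

We now turn to the upper bound.

**Theorem 2.** *For every $k\ge2$ there is a constant $C_k$ such that $N(k,n)\le C_kn^{2k-1/2}$ for all $n$.*

The proof needs four lemmas. The first says that a very large family has no preferred direction. It combines the determinant identity of [2, 3] with a projection argument in the spirit of Balla's work on lines [9].

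**Lemma 1.** *Every equiangular family in $\mathbb R^n$, $n\ge2$, satisfies $\|\sum_xP_x\|\le4n^{2k-1}$.*

*Proof.* Let the family have $N$ members. Let $\omega_x$ be the wedge product of an orthonormal basis of $U_x$, and put $\xi_x=\omega_x\otimes\omega_x$. For $W=B_x^TP_yB_x$ we have
$$\langle\xi_x,\xi_y\rangle=\det W,\qquad \det(W-\gamma^2I)=c\,\delta_{xy},\qquad c=(1-\gamma^2)^k>0.$$
The $i$-th elementary symmetric function of the eigenvalues of $W$ is $\operatorname{tr}(\Lambda^iP_x\,\Lambda^iP_y)$. As a matrix indexed by $(x,y)$, it has rank at most $n^{2i}$. So the Gram matrix of the $\xi_x$ is $cI+R$, where $r:=\operatorname{rank}R\le2n^{2k-2}$.

Define $\Xi$ on $\mathbb R^N$ by $\Xi e_x=\xi_x$, and let $\Pi$ be the orthogonal projection onto $\ker R$. Then $\|\Xi\Pi\|^2\le c$. Fix a unit vector $a$, and let $T=\iota_a\otimes I$, where $\iota_a$ is the interior product. This map has norm at most one and rank at most $n^{2k-1}$. The space $E=\operatorname{range}T\Xi(I-\Pi)$ has dimension at most $r$, and
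$$\sum_x\operatorname{dist}(T\xi_x,E)^2\le\|T\Xi\Pi\|_F^2\le cn^{2k-1}.\tag{4}$$

Let $E'$ be the span of the images of $E$ under the maps $(b\wedge\cdot)\otimes I$, $b\in\mathbb R^n$. Then $\dim E'\le nr$. If $b$ is a unit vector along $P_xa\ne0$, this map is a contraction sending $T\xi_x$ to $|P_xa|\,\xi_x$. Therefore
$$|P_xa|^2\operatorname{dist}(\xi_x,E')^2\le\operatorname{dist}(T\xi_x,E)^2.\tag{5}$$

Let $\Pi'$ project onto $\{f\in\ker R:\Xi f\perp E'\}$, which has codimension at most $(n+1)r$. The vector $\Xi\Pi'e_x$ is orthogonal to $E'$. Both its squared norm and its inner product with $\xi_x$ equal $c\Pi'_{xx}$. Hence $\operatorname{dist}(\xi_x,E')^2\ge c\Pi'_{xx}$. By (4) and (5),
$$\sum_x|P_xa|^2\le n^{2k-1}+\sum_x(1-\Pi'_{xx})\le n^{2k-1}+(n+1)r\le4n^{2k-1}.\qquad\square$$

The second lemma turns a failure of Theorem 2 into a statement about one random matrix.

**Lemma 2.** *Suppose that $k\ge2$ and $N(k,n)/n^{2k-1/2}$ is unbounded. Then there is a random $k\times k$ matrix $M$ with $\|M\|=1$ almost surely and $\mathbb EM=0$, such that $K_r$ is symmetric and positive semidefinite for all $r\le4k-1$.*

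*Proof.* Consider a family of size $N\ge n$. From
$$(Nk)^2/n\le\Big\|\sum_x P_x\Big\|_F^2\le Nk+N^2k\gamma^2$$
we get $\gamma^2\ge1/n$. Put $M_{xy}=B_x^TB_y/\gamma$. For $x\ne y$ this matrix lies in the compact set $\Omega=\{\|M\|=1\}$.

We use a standard consequence of regularity. For each $J$ there is $c_J>0$ such that every sufficiently large family contains disjoint sets $Y_1,\dots,Y_{2J}$, each of size at least $c_JN$, with the following property. For some law $\nu$ on $\Omega$ and all $i<j$, the array $(M_{x_ay_b})$ formed from $4k-1$ independent uniform points of each of $Y_i,Y_j$ is within Prokhorov distance $1/J$ of an array of independent samples from $\nu$.

To obtain these sets, cut $\Omega$ into finitely many small cells and color each ordered pair by its cell. The regularity lemma for colored ordered pairs (see [11, 12]) gives a bounded equipartition in which almost all pairs of parts are regular in every color. As in [13], Turán's and Ramsey's theorems select $2J$ pairwise regular parts whose color densities nearly agree for all $i<j$. The counting lemma then gives the claim.

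For each $J$ choose a large family with $c_JN\ge Jn^{2k-1/2}$. Along a subsequence, $\nu$ converges to the law of a matrix $M\in\Omega$. Fix $r\le4k-1$ and put
$$D_i=\gamma^{-r/2}\sum_\pi\mu(\pi)\bigotimes_{A\in\pi}\mathbb E_{x\in Y_i}B_x^{\otimes A}.$$
With independent uniform points $x_A\in Y_i$ and $y_{A'}\in Y_j$,
$$D_i^TD_j=\sum_{\pi,\sigma}\mu(\pi)\mu(\sigma)\,\mathbb E\bigotimes_{A\in\pi,\,A'\in\sigma}M_{x_Ay_{A'}}^{\otimes(A\cap A')}.\tag{6}$$

For $i<j$, the expectation tends uniformly to the product of moments over the blocks of the common refinement $\pi\wedge\sigma$. This product equals $\sum_{\rho\le\pi\wedge\sigma}K_\rho$, where $K_\rho$ is the tensor product of cumulants over the blocks of $\rho$. The sum $\sum_{\pi\ge\rho}\mu(\pi)$ is one if $\rho$ has a single block and zero otherwise. Hence $D_i^TD_j\to K_r$.

For $i=j$, the tensor product in (6) has norm at most one unless some $x_A=y_{A'}$. That event contributes at most $r^2\gamma^{-r}/|Y_i|\le r^2/J$. So the $D_i$ are uniformly bounded.

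Let $D$ and $D'$ be the averages of the first and last $J$ of the $D_i$. Then $D^TD'\to K_r$, while $D^TD$ and $D'^TD'$ both tend to $(K_r+K_r^T)/2$. It follows that $\|D-D'\|\to0$, and so $K_r=\lim D^TD\succeq0$.

For $r=1$, Cauchy–Schwarz and Lemma 1 give $\|D_i\|^2\le4n^{2k-1}/(\gamma|Y_i|)\le4/J$. Thus $\mathbb EM=0$. $\square$

The third lemma shows that nonnegative cumulants of a bounded variable must be small. Its Perron–Frobenius step is modeled on the spectral proof of linear programming bounds for codes [10].

**Lemma 3.** *Let $k\ge2$ and $|X|\le1$. Suppose $\kappa_1=0$ and $\kappa_2,\dots,\kappa_{4k-1}\ge0$. Put $b_l=\frac12\left[\binom{2k-3}l+\binom{2k-2}l\right]$. Then*
$$\sum_lb_l\kappa_{l+1}\le\frac13,\qquad \sum_{l\text{ odd}}\binom{4k-3}l\kappa_{l+1}\le1,\qquad \sum_{l\text{ even}}\binom{4k-3}l\kappa_{l+1}\le1.\tag{7}$$

*Proof.* We may assume $\kappa_2>0$. By (2), the moments satisfy $m_{r+1}=\sum_l\binom rl\kappa_{l+1}m_{r-l}$, and all terms are nonnegative for $r\le4k-2$. Even moments are nonincreasing, and $m_{4k-1}\le m_{4k-2}$. Take $r=4k-3$ and $r=4k-2$, keep the terms with $r-l$ even, and divide by $m_{4k-2}$. This gives the last two inequalities.

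For the first, define monic polynomials by $\sum A_s(x)t^s/s!=e^{tx-\psi(t)}$. They satisfy
$$xA_s=A_{s+1}+\sum_{l=1}^s\binom sl\kappa_{l+1}A_{s-l}.\tag{8}$$
The numbers $\mathbb EA_s(X)A_{s'}(X)$ have exponential generating function $e^{\psi(t+t')-\psi(t)-\psi(t')}$. For $s+s'\le4k-1$ they are therefore nonnegative, and they are positive when $s=s'$.

We claim that $w_j:=A_j(1)\ge0$ for $j\le2k$. By (8), multiplication by $x$ modulo $A_j$ has a nonnegative matrix in the basis $A_0,\dots,A_{j-1}$. Its characteristic polynomial is $A_j$. If $w_j<0$, its spectral radius $\rho$ exceeds one. Perron–Frobenius then gives a nonzero nonnegative combination $p$ of this basis with $(x-\rho)p=cA_j$ and $c\ge0$. But then
$$0>\mathbb E(X-\rho)p(X)^2=c\,\mathbb EA_j(X)p(X)\ge0.$$
This proves the claim.

Let $\delta_i=\sum_l\binom il\kappa_{l+1}$, which is nondecreasing and convex for $0\le i\le2k-1$. By (8), the $w_j$ are nonincreasing, and $w_i\ge w_{i+1}+\delta_iw_{i-1}$ for $1\le i\le2k-1$. In particular these $w_i$ are positive. The ratios $h_i=w_i/w_{i-1}\in[0,1]$ thus satisfy
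$$h_i(1-h_{i+1})\ge\delta_i.$$
Write $d_1,\dots,d_4$ for $\delta_{2k-4},\dots,\delta_{2k-1}$. We have $h_{2k-3}\le1-d_1$ and $d_4\le h_{2k-1}<1$. Hence
$$1=(1-h_{2k-2})+h_{2k-2}\ge\frac{d_2}{1-d_1}+\frac{d_3}{1-d_4}\ge\frac{d_2+d_3}{1-(d_2+d_3)/2}.$$
The last step uses Jensen's inequality, $d_2\le d_3$, and $d_1+d_4\ge d_2+d_3$. We conclude that $d_2+d_3\le2/3$. $\square$

The last lemma describes the part of a random unit vector that is orthogonal to one fixed direction.

**Lemma 4.** *Let $k\ge13$, $g=\frac43(k-2)$ and $\beta\sim\mathrm{Beta}(k-\frac12,\frac12)$. For every $\tau\ge0$,*
$$G(\tau):=\frac{\mathbb E[\tau\beta e^{-\tau\beta}]}{\mathbb Ee^{-\tau\beta}}<g.$$

*Proof.* We have $\mathbb Ee^{\tau(1-\beta)}=\sum_jp_j$, where
$$p_0=1,\qquad\frac{p_{j+1}}{p_j}=\frac{2j+1}{2j+2}\cdot\frac\tau{k+j}.\tag{9}$$
Let $m(\tau)$ be the mean of $j$ under these weights, so that $G=\tau-m$. Equation (9) gives $\mathbb Ej^2=(\tau-k+1)m+\tau/2$. Since $\tau m'$ is the variance of $j$,
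$$G'=\frac12-\frac{m(G-k+1)}\tau.$$
Put $m_0=4(k-2)/(2k-13)$ and $\tau_0=g+m_0$. Wherever $G=g$, this formula shows that $G'$ has the sign of $\tau_0-\tau$. So $G$ can meet the level $g$ only upward before $\tau_0$ and only downward after it. It suffices to prove $G(\tau_0)<g$, that is, $m(\tau_0)>m_0$.

We have $m_0<3.4$, and the arithmetic–geometric mean inequality gives
$$\tau_0-\frac{17k}{13}=\frac{2k-13}{78}+\frac{18}{2k-13}-\frac12>0.$$
Thus $\tau_0/(k+j)\ge17/(13+j)$ for all $j$. Lowering the ratios in (9) can only lower the mean, as can discarding the terms with $j>10$. For $k=13$ and $\tau=17$, the remaining eleven weights have mean greater than $3.5$ (Table 2). $\square$

**Proof of Theorem 2.** Suppose the theorem fails, and take $M$ from Lemma 2. For a unit vector $u$, Lemma 3 applies to $u^TMu$. Positivity of $K_r$ gives
$$|\kappa_r(u,v)|\le\tfrac12\big(\kappa_r(u,u)+\kappa_r(v,v)\big)$$
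for unit $u,v$. Consequently, **(7) holds for the absolute values of the cumulants of $u^TMv$ whenever $|u||v|\le1$.** We show that this contradicts $\|M\|=1$.

*Case $2\le k\le12$.* Let $u,v$ be independent uniform unit vectors. Put $\sigma^2=2/(12k-15)$ and
$$F=\mathbb E\|M\|_F^2=k^2\,\mathbb E\kappa_2(u,v).$$
By (7), $0\le\kappa_2(u,v)\le\sigma^2$.

Regard $K_2$ as the self-adjoint map $Z\mapsto\mathbb EMZM^T$. Let $K_+$ and $K_-$ be its restrictions to symmetric and skew-symmetric matrices. Put $H=\mathbb EMM^T=\mathbb EM^TM$. Let $\pi_1,\pi_2,\pi_3\in(\mathbb R^k)^{\otimes4}$ be the tensors $\delta_{ab}\delta_{cd}$, $\delta_{ac}\delta_{bd}$, $\delta_{ad}\delta_{bc}$. Expanding fourth moments in cumulants gives
$$1\le\mathbb E\operatorname{tr}(M^TM)^2=2\operatorname{tr}H^2+\operatorname{tr}K_+^2-\operatorname{tr}K_-^2+\langle\pi_1,K_4\pi_2\rangle.\tag{10}$$

Since $0\preceq H\preceq k\sigma^2I$, we have $\operatorname{tr}H^2\le k\sigma^2F$. The identity $\mathbb Eu^{\otimes4}=(\pi_1+\pi_2+\pi_3)/(k(k+2))$ yields
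$$4\operatorname{tr}K_+^2+4\operatorname{tr}H^2+F^2=k^2(k+2)^2\,\mathbb E\kappa_2(u,v)^2\le(k+2)^2\sigma^2F.$$

The operator $K_4$ is positive semidefinite and commutes with permutations of the factors. Hence $\langle\pi_1,K_4\pi_2\rangle\le\langle\pi_1,K_4\pi_1\rangle$. The same identity and the second inequality of (7) now give
$$\langle\pi_1,K_4\pi_2\rangle\le\frac{k^2(k+2)^2}9\,\mathbb E\kappa_4(u,v)\le c_k\Big(1-\frac{(4k-3)F}{k^2}\Big),\qquad c_k=\frac{k^2(k+2)^2}{9\binom{4k-3}3}.$$
Substituting into (10),
$$1\le c_k+a_kF-\frac{F^2}4\le c_k+a_k^2,\qquad a_k=\frac{k^2+8k+4}{24k-30}-\frac{(4k-3)c_k}{k^2}.$$
But $c_k+a_k^2<1$ for $2\le k\le12$ (Table 1).

*Case $k\ge13$.* Put $t=2k-\frac52\ge23.5$, and let $L$ be the largest odd integer not exceeding $1.6t$. We first claim that
$$\frac{t^l}{l!}\le b_l+\frac3{8t}\binom{4k-3}l\qquad(1\le l\le L).\tag{11}$$
For $l\le2k-2$, convexity of the falling factorial gives $l!\,b_l\ge t^l(1-\binom l2/t)$. For larger $l$ the right side is negative. So it suffices to show that
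$$\min\Big\{\binom l2,t\Big\}\,Q_l\le\frac38,\qquad\text{where } Q_l=\prod_{i=0}^{l-1}\frac t{2t+2-i}.$$

- For $l\le4$, this follows from $Q_l\le2^{-l}$.
- For $4\le l\le t-1$ we have $(l-1)(l-2)\le t(l-3)$, so $\binom l2Q_l$ does not increase from $l$ to $l+1$. This covers $l\le2k-3$ and gives $tQ_{2k-3}\le3/8$.
- The sequence $Q_l$ is log-convex, so only $l=L$ remains. Comparison with an integral gives
$$tQ_L\le\frac t4\exp\Big(-t\int_0^{1.6}\log(2-y)\,dy\Big)\le\frac t4e^{-0.15t}<\frac38.$$

This proves (11).

Let $X=u^TMv$ with $|u||v|\le1$, and let $f$ be the Taylor polynomial of $\sinh tx$ of degree $L$. Since $|f^{(l)}(x)|\le t^l\cosh tx$, equations (2), (7) and (11) give
$$\mathbb EXf(X)\le\Big(\frac13+\frac3{4t}\Big)\mathbb E\cosh tX.$$
For $|x|\le1$, Stirling's bound and a geometric sum give
$$\frac{|\sinh tx-f(x)|}{\cosh tx}\le2\sum_{l>L,\ l\text{ odd}}\frac{e^{-t}t^l}{l!}\le\frac{10}3\cdot\frac{e^{-0.15t}}{\sqrt{10t}}<\frac1{4t}.$$
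Therefore
$$\mathbb EX\sinh tX\le\Big(\frac13+\frac1t\Big)\mathbb E\cosh tX.\tag{12}$$

Average (12) over $(u,v)=\sqrt2\,z$, where $z=(z_1,z_2)$ is uniform on the unit sphere of $\mathbb R^{2k}$ and independent of $M$. Then $X$ is symmetrically distributed. For $Y=1-X=|z|^2-2z_1^TMz_2$ we obtain
$$\mathbb E[tYe^{-tY}]\ge\Big(\frac{2t}3-1\Big)\mathbb Ee^{-tY}=g\,\mathbb Ee^{-tY}.\tag{13}$$

Now fix $M$ and take its principal pair, that is, unit vectors with $Mv_0=u_0$ and $M^Tu_0=v_0$. The quadratic form $Y$ is positive semidefinite and has $z_0=(u_0,v_0)/\sqrt2$ in its kernel. Write $z=\alpha z_0+\sqrt\beta\,\hat z$ with $\hat z$ a unit vector orthogonal to $z_0$. Then $Y(z)=\beta\,Y(\hat z)$, and $\beta\sim\mathrm{Beta}(k-\frac12,\frac12)$ is independent of $\hat z$.

Apply Lemma 4 with $\tau=tY(\hat z)$ and average over $\hat z$ and $M$. This gives the strict reverse of (13), a contradiction. $\square$

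Lemma 1 needs only that $\gamma$ is some singular value of every $B_x^TB_y$. The later steps use that it is the largest one, which is what separates the smallest principal angle from the others.

### 3.1 Implementation

The common angle in Theorem 1 shrinks as $q$ grows. To reach a prescribed angle, we tensor the new coordinates with nearly orthogonal vectors. We use the standard vectors given by graphs of polynomials [14].

**Algorithm 1. A family with prescribed margin**

*Input:* $k,q\ge2$ and $\gamma\in(0,1)$.

1. With $\eta$ as in Theorem 1, choose a prime $p$ between $k/(\gamma\eta)$ and $2k/(\gamma\eta)$.
2. For each $a\in\{0,\dots,q-1\}^k$, let $g_a\in\mathbb R^{p^2}$ be the normalized indicator of the graph of $s\mapsto\sum_{i=1}^ka_is^{i-1}$ over $\mathbb F_p$.
3. Replace $f_{ij,a_i-a_j}$ by $f_{ij,a_i-a_j}\otimes g_a$ in the definition of $L_a$.

*Output:* the subspaces $L_aZ_a$.

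### 3.2 Justification

**Proposition 1.** *Algorithm 1 returns $q^k$ subspaces of dimension $k$ with common margin $\gamma$.*

*Proof.* Since $p>q$, the polynomials are distinct. Any two agree at fewer than $k$ points, so $0\le\langle g_a,g_b\rangle\le k/p\le\gamma\eta$. Each $L_a$ is still an isometry, and the sum in (3) is multiplied by $\langle g_a,g_b\rangle$. The same principal pair therefore has inner product $\gamma$. The margin of its complements is at most $\gamma(1-\eta)+\gamma\eta=\gamma$. Apply (1). $\square$

### 3.3 Complexity

For fixed $k$ and $\gamma$ we have $p=O(q^2)$, so the ambient dimension is $O(qp^2)=O(q^5)$. Every fixed angle in $(0,\pi/2)$ thus admits $\Omega(n^{k/5})$ equiangular $k$-dimensional subspaces. For lines, a fixed angle admits only $O(n)$ [15].

## 4 Quantitative Analysis

The proofs use two finite evaluations of rational expressions, recorded in Tables 1 and 2. Table 3 compares the resulting bounds with earlier ones.

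**Table 1. The quantity $c_k+a_k^2$ in the proof of Theorem 2, rounded up.**

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $c_k+a_k^2$ | .91 | .64 | .60 | .60 | .63 | .68 | .73 | .79 | .85 | .92 | .99 |

**Table 2. The weights (9) for $k=13$ and $\tau=17$, to three decimals.** They satisfy $\sum p_j<5.2$ and $\sum jp_j>18.3$, so their mean exceeds $3.5$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $p_j$ | 1 | .654 | .595 | .562 | .523 | .471 | .407 | .338 | .270 | .206 | .151 |

**Table 3. Bounds on $N(k,n)$ for fixed $k\ge2$.**

| | Earlier work | This paper |
|---|---|---|
| Lower bound | $\Omega(n^2)$ [5, 6] | $\Omega(n^k)$ |
| Upper bound | $O(n^{2k})$ [2, 3, 4] | $O(n^{2k-1/2})$ |

## 5 Conclusion

For every $k\ge2$, families with a common smallest principal angle cannot reach the order $n^{2k}$ (Theorem 2). This settles the question of Balla and Sudakov for that angle. Such families do reach the order $n^k$, by a construction that fixes one principal plane for each pair (Theorem 1). We have not determined the exact growth exponent, which lies between $k$ and $2k-\frac12$.

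## References

[1] D. Arpit, I. Nwogu, V. Govindaraju. Dimensionality reduction with subspace structure preservation. NIPS 2014. arXiv:1412.2404.

[2] I. Balla, B. Sudakov. Equiangular subspaces in Euclidean spaces. *Discrete Comput. Geom.* 61, 2019. arXiv:1703.05048.

[3] A. Blokhuis. Polynomials in finite geometries and combinatorics. *Surveys in Combinatorics*, LMS Lecture Note Series 187, 1993.

[4] L. Wang, K. Ye. Upper bounds for $s$-distance subspaces. arXiv:2511.09076.

[5] D. de Caen. Large equiangular sets of lines in Euclidean space. *Electron. J. Combin.* 7, 2000.

[6] P. W. H. Lemmens, J. J. Seidel. Equi-isoclinic subspaces of Euclidean spaces. *Indag. Math.* 35, 1973.

[7] I. Dhillon, R. Heath, T. Strohmer, J. Tropp. Constructing packings in Grassmannian manifolds via alternating projection. *Experiment. Math.* 17, 2008.

[8] C. Jordan. Essai sur la géométrie à $n$ dimensions. *Bull. Soc. Math. France* 3, 1875.

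[9] I. Balla. Equiangular lines via matrix projection. *Adv. Math.* 482, 2025.

[10] A. Barg, D. Nogin. Spectral approach to linear programming bounds on codes. *Probl. Inf. Transm.* 42, 2006.

[11] J. Komlós, M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. *Combinatorics, Paul Erdős is Eighty*, Vol. 2, 1996.

[12] N. Alon, A. Shapira. Testing subgraphs in directed graphs. *J. Comput. System Sci.* 69, 2004.

[13] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica* 20, 2000.

[14] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity* 23, 2007.

[15] B. Bukh. Bounds on equiangular lines and on related spherical codes. *SIAM J. Discrete Math.* 30, 2016.
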